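# A Convergence Criterion for Evolutionary Games with Imitation Rule on Toroidal Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-strategy evolutionary games on toroidal grids, in which each player samples a random neighbor and may imitate it only if it earns more. Chen and Yu proved that the prisoner's dilemma converges almost surely on the two-dimensional grid, and asked which payoffs $(p_1,p_2,p_3,p_4)$ give convergence from every initial state. For grids with both sides at least 5, we answer this question outside a set of payoffs of measure zero. The unresolved payoffs are those with $p_1\le p_2$ and $p_4\le p_3$ that allow ties between neighbors with different strategies. Every other game converges, except for one explicit family and its mirror image, which can oscillate forever. In particular, all snowdrift and stag hunt games converge on these grids, so the critical values suggested by earlier simulations are not convergence thresholds. In every dimension $n\ge2$, we also prove convergence of the prisoner's dilemma (sides at least 3) and of snowdrift games without ties (sides at least 4).

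## I. Introduction

Cooperators who interact locally can protect one another by forming clusters. Since the simulations of Nowak and May [2], the grid has been the standard setting for studying this effect, and imitation of more successful neighbors has been a standard update rule. A basic question is whether the population eventually settles down.

Rigorous answers are known in some special settings. Cooper, Dyer and Mohanaraj [3] analyzed synchronous proportional imitation on cycles and complete graphs. Riehl, Ramazi and Cao [4] proved convergence of asynchronous imitation for opponent-coordinating agents; see also [5]. For the Fermi rule, which also allows imitation of worse neighbors, Cheng, Mei, Su and Chen [6] observed sharp transitions in the convergence time.

The closest work is that of Chen and Yu [1]. Their main theorem gives convergence of every prisoner's dilemma on the two-dimensional toroidal grid. They also treated the snowdrift game under two additional inequalities, and the stag hunt game under one additional inequality and a condition on the initial state. They left open the necessary and sufficient condition for convergence. We know of no later progress on this problem.

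This paper makes two contributions.

First, on two-dimensional grids with sides at least 5, we give the necessary and sufficient condition for all payoffs outside an explicit null set. That set contains no prisoner's dilemma, snowdrift or stag hunt game. The additional conditions of [1] turn out to be unnecessary for convergence, but convergence does fail for certain other games.

Second, we extend the main theorem of [1] to every dimension $n\ge 2$, and prove a similar result for snowdrift games without ties.

Two ideas come from earlier work. The reduction of convergence to a control problem is due to Chen [7] and was used in [1]. The device of enriching a defector by temporarily converting its neighbors is from [1]. We combine these with extremal states of a closed class and with the controlled growth of rectangles. Counting boundary edges and completing rectangles are familiar from the zero-temperature Ising model and bootstrap percolation [8].

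Section II describes the model. Section III states and proves the results, with four cases deferred to the appendices. Section IV concludes.

## II. Stochastic Evolutionary Game Model

### A. Toroidal grid

The players are the nodes of $V=\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_n}$, where $n\ge2$ and all sides $N_i$ are at least 3. Two nodes are neighbors if they differ by a unit coordinate vector, of either sign. Each node has $\Delta=2n$ neighbors. The letters $e,f$ denote perpendicular unit coordinate vectors. For $n=2$ we write $\mathcal G_{N,M}$ for the grid, and a *line* is a full row or column.

### B. Evolutionary game model with stochastic imitation rule

Each node cooperates (C) or defects (D). The payoff of the row player is

| | C | D |
|---|---|---|
| C | $p_1$ | $p_2$ |
| D | $p_3$ | $p_4$ |

The game is a prisoner's dilemma if $p_3>p_1>p_4>p_2$, a snowdrift game if $p_3>p_1>p_2>p_4$, and a stag hunt if $p_1>p_3>p_4>p_2$.

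A *state* is the set $X$ of cooperators, and $k(v)$ is the number of cooperating neighbors of $v$. A node with $k(v)=k$ earns
$$c_k=kp_1+(\Delta-k)p_2\quad\text{or}\quad d_k=kp_3+(\Delta-k)p_4,$$
according as it cooperates or defects. The game is *tie-free* if $c_k\ne d_l$ for all $0\le k\le\Delta-1$ and $1\le l\le\Delta$. Exchanging the names C and D replaces $(p_1,p_2,p_3,p_4)$ by $(p_4,p_3,p_2,p_1)$.

At each time all nodes act, independently given the past. Each node selects a neighbor uniformly at random, and keeps its strategy unless that neighbor earns strictly more. As in [1], we assume:

**(A1)** There is $\delta>0$ such that a node which has selected a neighbor earning strictly more adopts its strategy with conditional probability at least $\delta$.

This process is the stochastic evolutionary game (SEG).

A node *beats* a neighbor if it has the other strategy and earns strictly more. A node is *unstable* if some neighbor beats it, and *stable* otherwise. A state is *fixed* if all nodes are stable. Thus, in a fixed state, neighbors with different strategies earn the same. The SEG is *convergent* if from every initial state it almost surely reaches a fixed state in finite time.

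## III. Convergence of SEG

**Theorem 3.1 (Convergence criterion).** Consider the SEG on $\mathcal G_{N,M}$ with $N,M\ge5$. Suppose that $p_1>p_2$, or $p_4>p_3$, or the game is tie-free. Then the SEG is convergent if and only if neither of the following holds:
$$p_1>p_2\ \text{ and }\ p_3=p_4=\tfrac12(p_1+p_2),\tag{1}$$
$$p_4>p_3\ \text{ and }\ p_1=p_2=\tfrac12(p_3+p_4).\tag{2}$$

**Corollary 3.1.** On $\mathcal G_{N,M}$ with $N,M\ge5$, every snowdrift game and every stag hunt game is convergent. Every tie-free game almost surely reaches total cooperation or total defection in finite time.

*Proof.* Snowdrift and stag hunt games have $p_1>p_2$ and $p_3>p_4$. Games satisfying (1) or (2) have ties. In a fixed state of a tie-free game, no two neighbors have different strategies. ∎

*Remark 1.* For the snowdrift payoffs $(1-c/2,\,1-c,\,1,\,0)$, a simulation on $\mathcal G_{10,10}$ in [1] had not converged after $10^7$ steps at $c=0.74$. This suggested that $c=3/4$ is critical. By Corollary 3.1, the game converges for every $c\in(0,1)$. The same applies to the critical values suggested there for the hawk-dove and chicken games. These values may mark a change in the speed of convergence, which we do not study.

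**Theorem 3.2 (Prisoner's dilemma in every dimension).** Let $n\ge2$ and all $N_i\ge3$. Suppose that $p_1>p_2$, $p_3>p_4$, $c_0\le d_1$, and $c_k<d_k$ for $2\le k\le\Delta-1$. Then the SEG is convergent. In particular, every prisoner's dilemma is convergent.

For $n=2$, these hypotheses include both the prisoner's dilemma theorem and the snowdrift theorem of [1].

**Theorem 3.3 (Tie-free games in every dimension).** Let $n\ge2$ and all $N_i\ge4$. A tie-free game is convergent if it is a snowdrift game, or if $p_1\le p_2$ and $p_4\le p_3$.

**Open Problem.** Theorem 3.1 does not cover games that have ties and satisfy $p_1\le p_2$ and $p_4\le p_3$. These lie in the sixteen hyperplanes $c_k=d_l$. Are they all convergent?

### A. CEG and connection to SEG

In the controllable evolutionary game (CEG) of [1], a controller chooses the neighbor that each node samples, and a node always imitates a sampled neighbor that earns more. Call a node *forced* if all its neighbors beat it. One step of the CEG, called a *move*, can switch any set of unstable nodes that contains all forced nodes.

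To *add* a node is to switch it to C, and to *remove* it is to switch it to D. Every move is understood to switch the forced nodes as well. A forced node has no neighbor of its own strategy and beats nobody, so forced nodes are pairwise nonadjacent.

A *trap* is a nonempty set $\mathcal K$ of non-fixed states that is closed under moves, and in which every state can be reached from every other.

**Lemma 3.1.** If there is no trap, the SEG is convergent. Every trap contains a state with an unstable defector.

*Proof.* From any state, a closed communicating class can be reached in at most $2^{|V|}$ moves. If there is no trap, this class is a single fixed state. The SEG performs any prescribed move with conditional probability at least $(\delta/\Delta)^{|V|}$. Hence each block of $2^{|V|}$ steps ends in a fixed state with conditional probability bounded away from zero.

If no state of a trap had an unstable defector, a smallest state of the trap would be fixed. ∎

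In each convergence proof below, we fix a trap $\mathcal K$ and derive a contradiction.

Let $\epsilon(X)$ be the number of edges joining two cooperators. For $0<\theta<\Delta$ put
$$\Phi_\theta(X)=\epsilon(X)-\theta|X|.$$
Adding $v$ changes $\Phi_\theta$ by $k(v)-\theta$, and removing $v$ changes it by $\theta-k(v)$. A state is *$\theta$-maximal* if it maximizes $\Phi_\theta$ over $\mathcal K$. We use two facts throughout.

- Switching exactly the forced nodes gains $\theta$ for each forced cooperator and $\Delta-\theta$ for each forced defector. So a $\theta$-maximal state has no forced nodes. Its cooperators with $k<\theta$ and its defectors with $k>\theta$ are stable.
- If $p_3\ge p_4$, no forced node is adjacent to an unstable cooperator, because the neighbors of a forced defector earn more than $d_\Delta$. So when a move removes cooperators, the accompanying forced switches can only increase the gain.

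**Lemma 3.2 (Breaking ties).** Suppose $p_1>p_2$ and $p_3>p_4$. In a $\theta$-maximal state, let $z$ be an unstable defector and $y$ a defector adjacent to $z$. Let $w$ be a cooperator adjacent to $y$ but not to $z$, with $k(w)<\theta$. Then $c_{k(w)}\ge d_{k(y)+1}$. In particular, $w$ beats $y$.

*Proof.* Suppose not, and add $z$. Now $y$ beats $w$. If $k(z)\le k(w)$, then $y$ also beats $z$, and removing both gives a net gain $\theta-k(w)>0$. Otherwise, removing only $w$ gives a net gain $k(z)-k(w)>0$. ∎

### B. Proof of Theorem 3.2

Take a $(\Delta-\frac12)$-maximal state. All its cooperators are stable. Choose an unstable defector $y$ with $k(y)$ largest, and let $x=y-e$ beat it. Since $c_0\le d_1$, we have $k(x)\ge1$.

If $k(x)=1$, then $c_1<d_2$ shows that all defecting neighbors of $x$ have $k=1$, so all are unstable. In this case we choose $y$ among them so that $e$ is perpendicular to the direction of the cooperating neighbor of $x$.

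Let $L=\{f\perp e:x+f\in X\}$. Then $1+|L|\ge\max\{k(x),2\}$. Let $A$ be the set of defectors among the nodes $y+f$, $f\in L$. By Lemma 3.2 they are all unstable. Add them, and write $k'$ for the new counts. Then
$$k'(y)=k(y)+|A|\ge1+|L|,\qquad k'(x)=k(x),$$
and for $v\in A$,
$$k'(v)\le k(v)+|A|-1<k'(y).$$
The hypotheses give $c_j<d_l$ whenever $l\ge2$ and $j\le\min\{l,\Delta-1\}$. So $y$ beats every node of $A\cup\{x\}$. Remove them. Apart from forced switches, the net effect is to remove $x$, which contradicts maximality.

Finally, a prisoner's dilemma has $c_k<d_k$ for every $k$, so it satisfies the hypotheses. ∎

### C. Proof of Theorem 3.3

In a snowdrift game, $c_k$ and $d_k$ increase with $k$, while $c_k-d_k$ decreases. If $c_1<d_1$, Theorem 3.2 applies. Otherwise,
$$c_k>d_1\qquad(1\le k\le\Delta-1).\tag{3}$$
If instead $p_1\le p_2$ and $p_4\le p_3$, exchange C and D if necessary so that $c_{\Delta-1}>d_1$. Since $c_k$ is nonincreasing, (3) holds again.

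A *box* is a product of subsets of the cycles $\mathbb Z_{N_i}$, each of which is either the full cycle or an arc of at most $N_i-2$ nodes. Adding an unstable defector creates two adjacent cooperators. So some state of $\mathcal K$ contains a box with at least two nodes. Let $R$ be a largest box contained in a state of $\mathcal K$. Since $V$ is a fixed state, $R\ne V$.

Choose a direction in which $R$ is not a full cycle. If at least three layers are missing in that direction, let $T$ be one layer adjacent to $R$. If exactly two are missing, let $T$ consist of both. Then $R\cup T$ is a larger box, and each node of $T$ has exactly one neighbor in $R$.

Maximize $\Phi_{\Delta-1/2}$ among the states of $\mathcal K$ that contain $R$. No node of $R$ can be forced. So the maximizing state has no forced nodes, and its cooperators outside $R$ are stable.

Let $y\in T$ be a defector. If it has a cooperating neighbor outside $R$, that neighbor beats it, since there are no ties. Otherwise $k(y)=1$, and its neighbor in $R$ beats it by (3). Adding all defectors in $T$ contradicts the choice of $R$. ∎

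### D. Proof of Theorem 3.1

*Necessity.* By symmetry, assume (1). Every defector then earns exactly $c_2$, and $c_1<c_2<c_3$. Let
$$Q=\{(i,0):i\in\mathbb Z_N\}\cup\{(0,1),(0,2),(1,2),(1,3)\}\cup\{(2,j):3\le j\le M-1\},$$
and put $a=(0,M-1)$ and $b=(2,1)$. Consider the four states with $Q\subseteq X\subseteq Q\cup\{a,b\}$.

In each of them, the nodes $(0,0)$ and $(2,0)$ have $k\ge3$, and all other nodes of $Q$ have $k=2$. So only $a$ and $b$ can switch. Both have $k=1$. As defectors they are beaten by $(0,0)$ and $(2,0)$, respectively. As cooperators they are beaten by their defecting neighbors. Thus the SEG never leaves these four states, and none of them is fixed.

*Sufficiency.* If $p_1\le p_2$ and $p_4\le p_3$, the game is tie-free by hypothesis, and Theorem 3.3 applies. Otherwise we may assume $p_1>p_2$ by symmetry. Appendix A treats the case $p_3\le p_4$.

If $p_3>p_4$, a positive affine change of payoffs gives $p_3=1$ and $p_4=0$. Then
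$$d_l=l,\qquad c_0<c_1<c_2<c_3,\qquad c_1=2c_2-c_3.\tag{4}$$
The following cases exhaust the possibilities.

| Case | Proof |
|---|---|
| $c_2\le1$ and $c_3<3$ | Theorem 3.2 |
| $1<c_2<c_3\le3$ | Appendix B |
| $c_2<2$ and $c_3\ge3$ | Appendix C |
| $c_2\ge2$ and $c_3>3$ | Appendix D |

This completes the proof. ∎

## IV. Concluding Remarks

On two-dimensional toroidal grids with sides at least 5, imitation converges for every tie-free game, and for every prisoner's dilemma, snowdrift and stag hunt game. Among games with $p_1>p_2$ or $p_4>p_3$, only (1) and (2) fail. The other games with ties remain open, as does the full classification on smaller grids and in higher dimensions. It would also be useful to know which convergent games take exponentially long to converge.

## Appendix A. The case $p_1>p_2$, $p_3\le p_4$

In all the appendices, $n=2$ and $N,M\ge5$. So there are no triangles, two nodes have at most two common neighbors, and $v$ is the only common neighbor of $v+e$ and $v-e$.

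In this appendix $d_l$ is nonincreasing, and (1) and (2) are excluded.

**Case I: $c_2\ge d_1$.** Suppose first that $c_1\ge d_1$. Cooperators with $k\ge1$ are never beaten, so the set of these cooperators never shrinks. It is therefore constant on $\mathcal K$. Adding an unstable defector enlarges it, which contradicts Lemma 3.1.

Now suppose $c_1<d_1$. Cooperators with $k\ge2$ are never beaten, so the union of all cooperating $2\times2$ squares is constant on $\mathcal K$. In a $\frac32$-maximal state all cooperators are stable. So there is an unstable defector $z$ with $k(z)=1$, beaten by a node $x=z-e$ with $k(x)\ge2$.

Choose $f$ so that $x+f$ cooperates. The defector $z+f$ does not beat $x+f$. Add $z$. Now $x+f$ beats $z+f$. If $p_3<p_4$, this is because the payoff of $z+f$ has dropped. If $p_3=p_4$, it is because $k(x+f)\ge2$ and the exclusion of (1) gives $c_2>d_1$. Adding $z+f$ creates a cooperating square containing $z$, a contradiction.

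**Case II: $d_2\ge c_3$.** If $p_3<p_4$, exchange C and D and use Case I. If $p_3=p_4$, no defector is ever unstable, which contradicts Lemma 3.1.

**Case III: $c_2<d_1$ and $d_2<c_3$.** Here we use only $p_1\ge p_2$ and $p_3\le p_4$. The hypotheses are then symmetric in C and D, so assume $c_2\ge d_2$. Let $u(v)$ be the number of neighbors of $v$ with the other strategy. Two facts hold for neighbors $v,w$ with different strategies.

- If $u(w)=1$ and $u(v)\ge2$, then $w$ beats $v$.
- If $v$ does not beat $w$, and $u(v)$ then increases while $u(w)$ is unchanged, then $w$ beats $v$. Indeed, both payoffs are nonincreasing in $u$, and in this case a tie is possible only when both are strictly decreasing.

Let $E=-2\Phi_2$ be the number of edges joining different strategies. Switching $v$ changes $E$ by $4-2u(v)$. Among the states of $\mathcal K$ with minimal $E$, take one with the most cooperators. Its unstable cooperators have $u\le2$, and its unstable defectors have $u=1$. A state of $\mathcal K$ within 2 of the minimum has no forced nodes.

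Call an edge joining different strategies *flat* if both ends have $u=1$. The two parallel edges beside a flat edge carry the same pair of strategies as that edge.

*Step 1: every unstable node has $u=1$.* Otherwise some cooperator $x_0$ with $u=2$ is beaten by $y_0=x_0+e$. Since $c_2\ge d_2$, we have $u(y_0)=1$. Choose $f$ so that $x_0+f$ cooperates, and put $x_i=x_0+if$ and $y_i=y_0+if$. Let $m\ge1$ be least such that $x_my_m$ is not flat.

Remove $x_0,x_1,\dots,x_{m-1}$ in turn. At its turn, each has $u\ge2$ and is beaten by $y_i$. If $x_m=x_0$, the last of them has $u=3$, so $E$ decreases.

Otherwise, originally $u(x_m)\ge2$ and $x_m$ did not beat $y_m$, because defectors with $u\ge2$ were stable. Now $u(x_m)\ge3$ and $y_m$ beats $x_m$. Removing $x_m$ decreases $E$, a contradiction.

*Step 2.* By Step 1, some flat edge $v_0w_0$ has $w_0$ beating $v_0$. Moreover, every non-flat edge joining different strategies is a tie whose ends both have $u\ge2$. Consider the edges $v_iw_i$ obtained by translating $v_0w_0$ sideways.

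If all are flat, the strategy of $w_0$ occupies two adjacent lines. A node of this band beats any opposing neighbor, since it has $u=1$. So the band can grow one line at a time until it fills the grid, which gives a fixed state.

Otherwise, switch the $v_i$ along the maximal run of flat edges containing $v_0w_0$. This increases $E$ by 2. The two nodes $v_i$ just beyond the run now have $u\ge3$ and are beaten. Switching them in turn decreases $E$ by at least 4. If they coincide, that node has $u=4$, and the decrease is again 4. This contradicts minimality. ∎

## Appendix B. The case $1<c_2<c_3\le3$

We use (4). Defectors with $k\ge3$ are stable, so no defector is forced. A defector with $k=1$ is beaten by any cooperating neighbor with $k\ge2$.

Let $R$ be a set in which every node has a neighbor in $R$. A state is *$R$-reduced* if it is minimal under inclusion among the states of $\mathcal K$ containing $R$. Its cooperators outside $R$ are called *free*. They are stable, so the state has no forced nodes. To *reduce* a state is to pass to an $R$-reduced subset of it.

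In an $R$-reduced state, let $y$ be a defector with a free neighbor $w$.

**(B1)** *If $y$ has $m$ unstable defecting neighbors, then $k(y)+m\le3$. Equality requires $k(w)=3$ and $c_3=3$.*

Otherwise, add those $m$ nodes. Each has $k\le2$, so $y$ now beats all of them and $w$. Removing them and $w$ gives a smaller state containing $R$.

**(B2)** *If $y$ is adjacent to an unstable defector $z$ with $k(z)=1$, then $y$ is unstable.*

Otherwise $c_{k(w)}=k(y)$. We claim that $c_1<k(y)+1$. This is clear if $k(w)\ge1$. If $k(w)=0$, then $c_0\ge1$ and $c_3\le3$ give $c_1-c_0\le2/3$. So after adding $z$, we can remove both $z$ and $w$, a contradiction.

A *front* in direction $e$ is a set $F$ of unstable defectors with $k=1$, such that $F-e$ cooperates and $F$ is either a pair $\{z,z+f\}$ or a line perpendicular to $e$. A set $R\subseteq X$ as above *supports* $F$ if it contains $F-e$ and all cooperating neighbors of $F-e$. Reducing with respect to such a set preserves the front.

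**Step 1: some state of $\mathcal K$ has a two-node front.** Take a $\frac72$-maximal state. The proof of (B1) applies to it with every cooperator free. By Lemma 3.2, a defector with $k\ge1$ adjacent to an unstable defector is unstable. We also have:

**(B3)** *If $v$ is an unstable defector with $k(v)=2$, its defecting neighbors have $k=0$ and its cooperating neighbors have $k\le2$.*

Indeed, a defecting neighbor with $k\ge1$ would be unstable. By (B1), both cooperating neighbors of $v$ would then have $k=3$. Both defecting neighbors would then have $k\ge1$ and be unstable, contradicting (B1). The second assertion follows, because a cooperating neighbor with $k=3$ gives $v$ a defecting neighbor with $k\ge1$.

Let $z$ be an unstable defector, beaten by $x=z-e$. Suppose that for some $f$, the node $z+f$ defects and $x+f$ cooperates. Then $z+f$ is unstable, and (B3) shows that $\{z,z+f\}$ is a front.

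Suppose there is no such $f$. We claim that $k(x)\le2$, that $c_1>1$, and that some $z+f$ is a defector with $k=0$.

- If $k(z)=1$, both $x\pm f$ defect, so $k(x)\le1$ and $c_1>1$. By (B1), one of $z\pm f$ is stable, and hence has $k=0$.
- If $k(z)=2$, then (B3) gives $k(x)\le2$ and the required $f$. Also $c_2>2$, so $c_1>1$.

Thus $v=x+f$ defects. Since $x$ is stable, $k(v)\le2$. If $c_3=3$, then $v$ has no cooperating neighbor with $k=3$, by (B3).

Add $z$ and reduce with respect to $\{x,z\}$. Now $z+f$ is unstable with $k=1$. No free neighbor of $v$ is adjacent to $z$, so none has had its count increased. By (B1), $v$ therefore has no free neighbor. Hence $\{v,z+f\}$ is a front.

**Step 2: a front can advance.** Suppose $R$ supports $F$ and misses the two lines containing $F+e$ and $F+2e$. We show that $F+e$ is a front in some state $X'\in\mathcal K$ with $R\cup F\subseteq X'\subseteq X\cup F$.

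Reduce with respect to $R$. Let $z\in F$, and suppose that the defector $y=z+e$ has a cooperating neighbor $w$. This neighbor is free, so $y$ is unstable by (B2).

A cooperator at $y\pm f$ has $k\le2$, since $z\pm f$ defects. If there is one, (B1) gives $k(y)=1$. If there is none, $k(y)=1$ as well.

If $k(w)=3$, then $w=y+e$, and both defectors $y\pm f$ have free neighbors. They are unstable by (B2), contradicting (B1). Hence $k(w)\le2$. By (B1), $z$ is the only unstable defector adjacent to $y$. So the neighbors of $y$ in $F+e$ have $k=0$.

Now add $F$ and reduce with respect to $R\cup F$. Those neighbors of $y$ become unstable with $k=1$. If $w$ still cooperated, (B1) would fail at $y$. Thus $F+e$ is a front.

**Step 3: making a band.** By symmetry, take the front to be $\{(1,1),(2,1)\}$, pointing upward. Apply Step 2 with the front in rows $r=1,\dots,M-2$, using the following sets $R$:

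- for $r=1$, the two nodes below the front and their cooperating neighbors;
- for $r=2$, the square $\{1,2\}\times\{0,1\}$;
- for $r\ge3$, the set $\{1,2\}\times\{1,\dots,r-1\}$.

These choices are admissible because $M\ge5$. The front reaches row $M-1$. Columns 0 and 3 defect in rows $1,\dots,M-1$, since only front nodes are ever added.

Reduce with respect to $\{1,2\}\times\{1,\dots,M-2\}$, and call the resulting state $Y$. The nodes $(1,M)$ and $(2,M)$ defect. A cooperator at $(0,M)$ would have $k\le2$ and would violate (B1) at $(1,M)$. So $(0,M)$ defects, and likewise $(3,M)$.

All four nodes of $\{1,2\}\times\{M-1,M\}$ are therefore unstable. Add them and reduce with respect to the band formed by columns 1 and 2. Column 0 defects entirely.

We claim that column $-1$ also defects entirely. If it contains both strategies, choose in it a cooperator $w$ next to a defector. Then $k(w)\le2$. The neighbor of $w$ in column 0 has $k=2$ and is adjacent to an unstable defector, contradicting (B1).

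Suppose instead that column $-1$ cooperates entirely. If $c_3>2$, all of column 0 is unstable, contradicting (B1). If $c_3\le2$, return to $Y$, where column $-1$ also cooperated. There $(0,M)$ had a free neighbor and the two unstable neighbors $(0,M-1)$ and $(1,M)$, again contradicting (B1).

**Step 4: filling the grid.** Column 0 is now a front supported by the band. Use Step 2 to widen the band until only two columns remain. Both consist of unstable defectors. Adding them gives the fixed state $V$, a contradiction. ∎

## Appendix C. The case $c_2<2$, $c_3\ge3$

Here $c_1<1$ by (4). Take a $\frac72$-maximal state $X$. Its cooperators are stable, so they all have $k\ge2$. If one has $k=2$, then $c_2\ge1$ and its defecting neighbors have $k=1$.

**Step 1: cooperators with $k=2$.** Let $k(x)=2$, and let $x'=x+f$ be a cooperating neighbor of $x$. Choose a defector $y=x+e$ with $e\perp f$. Since $k(y)=1$, the node $y'=y+f$ defects. It is stable, for otherwise Lemma 3.2 would give $c_2\ge2$.

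Suppose $k(x')=3$. Then $k(y')=3$, so $y'+e$ cooperates and has $k=3$. Hence $y+e$ cooperates, contradicting $k(y)=1$.

So $k(x')=2$ and $k(y')=1$, and the stability of $y'$ gives $c_2=1$. The component of $x$ in $X$ is therefore a cycle whose defecting neighbors all have $k=1$. At any turn of this cycle, the inner corner must cooperate. The component is consequently a $2\times2$ square or a line. Call such components *small squares* and *thin lines*. Their nodes beat nobody.

**Step 2: rectangles.** Let $W$ consist of the defectors and the small squares. No node outside $W$ has two neighbors in $W$ in perpendicular directions. So whenever $W$ contains three corners of a unit square, it contains the fourth.

Lift $W$ to $\mathbb Z^2$. Any rectangle in the lift extends by a whole row or column to include any adjacent node of the lift. It follows that each component of $W$ is a product $I\times J$ of arcs or full cycles.

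Consider a state obtained from $X$ by filling some of these components with cooperators. The remaining defectors have their original payoffs, and no cooperator is unstable. No node is forced, since the neighbors of a defector with $k=4$ are unaffected.

We show that any remaining component $Z$ with an unstable defector can be filled. Repeating this reaches a fixed state, which is the desired contradiction. No forced nodes arise during the moves below.

**Step 3: filling $Z$.** Suppose first that $Z$ has width one. Its nodes have $k\ge2$, so its cooperating neighbors have $k=3$. It is not a single node, which would be forced.

If $c_3>3$ or $Z$ is a line, all its nodes are unstable, and we add them together. Otherwise $c_3=3$ and $Z$ is a segment of length at least three. In $X$, its end is then a stable defector adjacent to an unstable one, contradicting Lemma 3.2.

Now suppose both sides of $Z$ are at least two. Orient it so that an unstable defector is beaten from below, and number its rows $1,\dots,h$. All nodes just below row 1 have $k=3$, since the nodes of a thin line always share the same value of $k$. The nodes of row 1 have $k\le2$, so we can add that row.

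A defector in a row $j$ with $1<j<h$ originally has $k\le1$. Once the lower rows are filled, it has $k\le2$ and is beaten from below. So we can fill these rows in order.

If a thin line lies above $Z$, the same argument fills row $h$. Otherwise the nodes above $Z$ have $k=3$ and already beat row $h$. In that case we add row $h$ in the same move as row $h-1$. ∎

## Appendix D. The case $c_2\ge2$, $c_3>3$

We use (4) and the potential $5\Phi_{7/5}$. Single switches have the following gains.

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| adding | | $-2$ | $3$ | $8$ | $13$ |
| removing | $7$ | $2$ | $-3$ | $-8$ | |

When several nodes are added together, each edge between them gains 5 more.

The *deficit* of a state is its distance below the maximum over $\mathcal K$. Deficits are nonnegative. A state of deficit less than 7 has no forced nodes, and one of deficit less than 13 has no forced defectors.

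Let $X$ have deficit 0. Its cooperators with $k\le1$ are stable. Its unstable defectors have $k=1$ and are pairwise nonadjacent. We will show that $X$ is fixed, using the following observation.

**(D1)** *In a state of deficit at most 3, a defector with $k=4$ that has a neighbor with $k=3$ beats no neighbor with $k\le2$.*

Otherwise, remove the latter neighbor at a cost of at most 3. The defector is then beaten, and adding it gains 8.

**Step 1: islands.** Call a defector an *island* if it has $k=4$, all its neighbors have $k=3$, and $c_3=4$. We show that every defector $y$ with $k(y)\ge2$ adjacent to a cooperator with $k=3$ is an island.

Since $y$ is stable, $k(y)=4\ge c_3$. By (D1), all its neighbors have $k=3$. Suppose $c_3<4$. Remove one neighbor $x$, and then add $y$. These switches cost 8 and gain 8. Any forced node in between would be a cooperator not adjacent to $y$, and would give an extra gain. So there is none, and the resulting state has deficit 0.

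In that state, $x$ is a defector with $k=4$ adjacent to $y$, which has $k=3$. By (D1), all neighbors of $x$ have $k=3$. Hence $x$ was unstable just after its removal, and could have been added together with $y$. This gives a net gain of 13, a contradiction.

**Step 2: no defector is unstable.** Suppose the defector $z$ is beaten by $x=z-e$. We first establish two facts.

*(a) If a defecting neighbor $y$ of $z$ has $k(y)\ge1$, then its cooperating neighbors all have $k=2$, and $c_2\le k(y)\le3$.*

Indeed, $y$ is stable and $k(y)\le3<c_3$. This excludes neighbors with $k=3$, and Lemma 3.2 excludes those with $k\le1$.

*(b) Every defecting neighbor $v$ of $x$ has $k=1$, and hence is unstable.*

Suppose $k(v)\ge2$, so that $k(x)\le2$. Add $z$, at cost 2. If $x$ now beats $v$, adding $v$ gains at least 3, a contradiction. This always happens when $k(x)$ was at most 1, because $x$ was stable.

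The only other possibility is that $k(x)$ was 2 and $k(v)=4\ge c_3$. By Step 1, all neighbors of $v$ had $k\le2$ in $X$. Now $x$ has $k=3$, while $v$ still beats a neighbor with $k\le2$. This contradicts (D1).

*Case I: $c_2>2$.* A node $y$ as in (a) has $k(y)=3$. Choose a cooperating neighbor $w$ of $y$ that is not adjacent to $x$. Add $z$, and then remove $z$ and $w$. The deficit is 3, and both $y$ and $z$ are unstable. Adding them gains 6, a contradiction. So every defector adjacent to an unstable defector has $k=0$.

If $k(x)\ge1$, then $x$ has a cooperating and a defecting neighbor in perpendicular directions. By (b), the fourth corner of their square is a defector with $k\ge1$ adjacent to an unstable defector. This is impossible.

Thus $k(x)=0$ and $c_0>1$, and the four nodes $x\pm e\pm f$ are defectors with $k=0$. Add $x\pm e$, at cost 4. Then add the other six nodes of the $3\times3$ square centered at $x$. This gains 8, a contradiction.

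*Case II: $c_2=2$.* Now $c_1<1$, so every cooperator in $X$ has $k\ge2$. Choose $f$ so that $x'=x+f$ cooperates. The defector $y=z+f$ satisfies (a). Make four moves.

1. Add all defecting neighbors of $x$. There are at most two, so the deficit is at most 4.
2. Remove $z$ and $x'$, both now beaten by $y$. If originally $k(y)=3$, remove $y+e$ too. The deficit is at most 8.
3. Add $y$ and $z$. Both have $k=1$ and a cooperating neighbor with $k=2$. The deficit is at most 7.
4. Add $x'$, which has $k=3$ and is beaten by $x$, since $k(x)=3$. This gains 8.

No forced cooperator appears. Indeed, each cooperator of $X$ loses at most one of its original cooperating neighbors, and each added node is adjacent to a cooperator. The final deficit is negative, a contradiction.

**Step 3: no cooperator is unstable.** Suppose a defector $y$ beats a neighbor. That neighbor has $k\ge2$, so $k(y)>c_2\ge2$. Islands beat nobody, and cooperators with $k\le1$ are stable. Hence, by Step 1, all cooperating neighbors of $y$ have $k=2$, and $y$ beats them all.

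Choose $e,f$ so that
$$x_1=y+e,\qquad x_2=y+f,\qquad x_3=y-f,\qquad w=y+e+f$$
all cooperate. This is possible because $k(y)\ge3$ and $k(x_1)=2$. Put $x_4=y-e$.

*Case I: $c_2>2$.* If $k(w)=2$ and $c_1\le2$, remove $x_1$ and $x_2$, at cost 6. Then $w$ has $k=0$ and is beaten by $x_1$. Removing it gains 7, a contradiction.

Otherwise, remove $x_1$, and also $x_4$ if it cooperates. This costs at most 6. Now $y$ and $x_1$ both have $k=2$, and they are beaten by $x_2$ and $w$, respectively. Adding them gains 11, a contradiction.

*Case II: $c_2=2$.* Every cooperating neighbor $w'$ of a cooperating $x_i$ has $k(w')\in\{2,4\}$. Indeed, if $k(w')=3$, then $w'$ is adjacent to an island by Steps 1 and 2. Removing $x_i$ would give a state violating (D1).

A cooperator adjacent to two cooperating $x_i$ has $k=4$. Otherwise we could remove those two and then that cooperator, for a net gain of 1. In particular, $k(w)=4$.

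Let $B$ be the set of cooperators in $\{x_3,x_4\}$. Remove $x_1$ and $B$. The deficit is $3+3|B|$, and no cooperator has $k=0$, so no node is forced. Now $y$ has $k=1$ and is beaten by $x_2$, while $x_1$ has $k=2$ and is beaten by $w$. Adding $y$ and $x_1$ gains 6. We reach the state $(X\cup\{y\})\setminus B$, whose deficit is $3|B|-3$.

Each $x_i\in B$ now has $k=3$. Choose a cooperating neighbor $w_i\ne y$ of $x_i$ that is adjacent to no other member of $B$. Its current count is 1 or 3. If some $w_i$ has $k=3$, adding $x_i$ gains 8. Otherwise all the $w_i$ are unstable, and removing them gains at least $2|B|$. Since $|B|\le2$, either gain exceeds the deficit, a contradiction.

Thus $X$ is fixed, contrary to the definition of a trap. ∎
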